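\documentclass[12pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,natbib}

\def\bzero{\mathbf{0}}
\def\bbeta{\boldsymbol{\beta}}
\def\E{\mathrm{E}}
\def\bi{\mathbf{i}}
\def\pr{\mathrm{P}}
\def\sign{\mathrm{sign}}
\def\bu{\mathbf{u}}
\def\bU{\mathbf{U}}
\def\bv{\mathbf{v}}
\def\var{\mathrm{var}}
\def\M{\mathcal{M}}
\def\Mhat{\hat{\mathcal{M}}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{An elementary proof of sure screening for estimating equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The EEScreen procedure of Zhao and Li discards a covariate when its estimating function is small at the origin. Its finite-sample guarantees were deduced from Hoeffding's Bernstein-type inequality for U-statistics, which carries nearly all of the argument. In this paper we give a short proof of the sure screening theorem, and of the accompanying bound on the model size, that assumes no concentration inequality and keeps the original exponents. On the event of a large deviation, we bound the indicator by a linear function of the U-statistic. Symmetry then lets us substitute a sum of independent terms at no cost. No average over permutations, convex comparison or series expansion is needed, and the analysis reduces to $1+x\leq e^x$. We also clarify how the boundedness assumption in these theorems must be read.

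Keywords: Bernstein's inequality; Estimating equations; Sure independence screening; U-statistics
\end{abstract}

\section{Introduction}
\label{sec:intro}
When covariates vastly outnumber observations, it is common to remove most of them with a marginal statistic before fitting a regression. The basic requirement on such a step is sure screening: with high probability, no important covariate is lost. This was established for linear models by \citet{FanLv2008} and for generalized linear models by \citet{FanSong2010}. \citet{ZhaoLi2011} treated all models whose estimating equations are U-statistics with a single procedure, EEScreen, and later developed it into score test screening \citep{ZhaoLi2014}.

The proofs of \citet{ZhaoLi2011} are brief because they quote an inequality of \citet{Hoeffding1963}. A complete argument has to include that inequality, whose standard proof has two parts. The first writes a U-statistic as an average, over all $n!$ orderings of the sample, of means of independent terms, and applies Jensen's inequality to compare moment generating functions. The second proves Bernstein's inequality for those means. \citet{Pitcan2017} gives both parts in full, passing through Bennett's inequality. The second part can be shortened by estimating the exponential series directly, as in \citet[Lemma B.1]{NoretsPetterson2026}, and this combination is the simplest earlier proof that we know. Arguments based on fractional matchings give a slightly better exponent, with additional work \citep{Wang2017,Ai2026}.

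In this paper we reverse the order of two operations. The standard proof exponentiates first, and must then handle dependent terms inside an exponential. We deal with the dependence while the expression is still linear, where it is harmless, and exponentiate afterwards. The passage from a single kernel value to the tail probability then takes one chain of inequalities, display (\ref{eq:chain}) below.

The ingredients have a long history. Disjoint blocks are Hoeffding's device. The symmetry we use is the classical fact that a U-statistic is the conditional mean of its kernel given the unordered sample \citep[Chapter 5]{Serfling1980}. Restricting to a deviation event and exploiting exchangeability there is an idea of \citet{Csiszar1984}, who combined it with relative entropy, and truncated linear bounds lying below exponential ones are studied by \citet{Pinelis2014}. The scalar inequality (\ref{eq:scalar}) and our choice of $\lambda$ are standard in proofs of Bernstein's inequality, and the bound on the model size follows the counting idea of \citet{FanSong2010} and \citet{ZhaoLi2011}. What we contribute is the shorter argument assembled from them.

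We state the procedure and the theorems in Section~\ref{sec:eescreen} and examine the boundedness assumption in Section~\ref{sec:bounded}. Section~\ref{sec:discussion} compares our argument with the standard one. Proofs are in the Appendix, and Appendix~\ref{pf:surescreening} by itself is the whole proof of the main theorem.

\section{Sure screening for estimating equations}
\label{sec:eescreen}
\subsection{Method}
Let $Z_1,\ldots,Z_n$ be independent and identically distributed units, each comprising outcomes and $p_n$ standardized covariates. Identical distributions are only a convenience; see the end of Appendix~\ref{pf:surescreening}. Let $\bU(\bbeta)$ be a $p_n\times1$ estimating function whose mean $\bu(\bbeta)$ vanishes at the true parameter $\bbeta_0$. Its components are ordered so that $U_j$, with mean $u_j$, is the one assigned to the $j^{th}$ covariate. The important covariates, and those that EEScreen keeps at threshold $\gamma_n$, are
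\[
\M=\{j:\beta_{0j}\ne0\},\qquad\Mhat=\{j:\vert U_j(\bzero)\vert\geq\gamma_n\}.
\]
We write $s_n=\vert\M\vert$.

\subsection{Theoretical properties}
\label{sec:theory}
We number the assumptions and theorems as \citet{ZhaoLi2011} do.

\begin{assumption}
\label{ass:ustat}
For some $m\leq n$ and every $j$, there is a kernel $h_j$, symmetric in its $m$ data arguments, with
\[
U_j(\bbeta)=\binom{n}{m}^{-1}\sum_{1\leq i_1<\cdots<i_m\leq n}h_j(\bbeta;Z_{i_1},\ldots,Z_{i_m}).
\]
\end{assumption}

\begin{assumption}
\label{ass:bernstein}
For some $b>0$ and $\Sigma^2>0$, every $H_j=h_j(\bzero;Z_1,\ldots,Z_m)$ satisfies $\vert H_j-u_j(\bzero)\vert\leq b$ almost surely and $\var(H_j)\leq\Sigma^2$.
\end{assumption}

\citet{ZhaoLi2011} write the first condition as $\vert U_j(\bzero)-u_j(\bzero)\vert\leq b$. For a constant $b$ that serves samples of every size from the given distribution, the two conditions are identical: $U_j(\bzero)$ is an average of copies of $H_j$, and it equals $H_j$ for a sample of size $m$. The other possible reading is covered in Section~\ref{sec:bounded}.

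From now on $k=[n/m]$. We use only that $k$ is a positive integer with $km\leq n$, so the rounding convention does not matter.

\begin{assumption}
\label{ass:signal}
For some $c_1>0$ and $0<\kappa<1/2$, every $j\in\M$ has $\vert u_j(\bzero)\vert\geq c_1k^{-\kappa}$.
\end{assumption}

The main theorem says that a threshold at half of this signal level rarely loses an important covariate.

\begin{theorem}
\label{thm:surescreening}
Let Assumptions~\ref{ass:ustat}--\ref{ass:signal} hold and take $\gamma_n=c_1k^{-\kappa}/2$. Then
\begin{equation}
\label{eq:sure}
\pr(\M\subseteq\Mhat)\geq1-s_n\exp\left\{-\frac{c_1^2k^{1-2\kappa}/4}{2\Sigma^2+bc_1k^{-\kappa}/3}\right\}.
\end{equation}
\end{theorem}

The original statement has $2s_n$ in place of $s_n$. The saving arises simply because a covariate can be lost through a deviation in only one direction.

Two further conditions control the number of covariates kept.

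\begin{assumption}
\label{ass:inf}
The function $\bu$ is differentiable, with $\bi(\bbeta)=-\partial\bu/\partial\bbeta$.
\end{assumption}

\begin{assumption}
\label{ass:beta0}
For some $c_2>0$, $\Vert\bbeta_0\Vert_2\leq c_2$.
\end{assumption}

\begin{theorem}
\label{thm:size}
Let Assumptions~\ref{ass:ustat}--\ref{ass:beta0} hold, take $\gamma_n=c_1k^{-\kappa}/2$, and let $\sigma_{\max}^*$ be the supremum over $0<\tau<1$ of the largest singular value of $\bi(\tau\bbeta_0)$. Then
\begin{equation}
\pr\left(\vert\Mhat\vert\leq\frac{16c_2^2\sigma_{\max}^{*2}}{c_1^2k^{-2\kappa}}\right)
\geq1-2p_n\exp\left\{-\frac{c_1^2k^{1-2\kappa}/16}{2\Sigma^2+bc_1k^{-\kappa}/6}\right\}.
\end{equation}
\end{theorem}

\section{The boundedness assumption}
\label{sec:bounded}
One might instead require $\vert U_j(\bzero)-u_j(\bzero)\vert\leq b$ only at the observed sample size. The inequality quoted by \citet{ZhaoLi2011} needs a bound on the kernel, so their proof does not apply with that $b$. The next result shows that no proof could, and that multiplying $b$ by a factor depending only on $m$ restores both theorems.

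\begin{proposition}
\label{prop:bounded}
Replace the first condition of Assumption~\ref{ass:bernstein} by the condition that, for one given $n$, $\vert U_j(\bzero)-u_j(\bzero)\vert\leq b$ almost surely for every $j$.
\begin{enumerate}
\item[(a)] For $m=2$, the bound (\ref{eq:sure}) can fail, even with $2s_n$ in place of $s_n$.
\item[(b)] Assumption~\ref{ass:bernstein} holds with $b$ replaced by $C_mb$, where $C_m=\sum_{r=1}^m\binom{m}{r}r^m/m!$. In particular $C_1=1$ and $C_2=3$.
\end{enumerate}
\end{proposition}

Thus for fixed $m$ the two readings describe the same models and lead to the same asymptotic conclusions. The proposition is not used in the proofs of Theorems~\ref{thm:surescreening} and \ref{thm:size}.

\section{Discussion}
\label{sec:discussion}
We have proved the guarantees for EEScreen from first principles. Table~\ref{tab:compare} sets our argument beside the shortest earlier one described in Section~\ref{sec:intro}, with its quoted results written out.

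\begin{table}[ht]
\caption{\label{tab:compare}Steps in a complete proof}
\begin{center}{\small
\begin{tabular}{p{0.17\textwidth}p{0.39\textwidth}p{0.33\textwidth}}
\hline
Task & Standard proof & This paper\\
\hline
Dependence & Representation as an average over $n!$ orderings, then a convex comparison by Jensen's inequality & All kernel terms have the same mean on the deviation event\\[4pt]
Tail probability & Exponential Markov inequality for the U-statistic & $1+x\leq e^x$\\[4pt]
One kernel value & Exponential series, the bound $r!\geq2\cdot3^{r-2}$, and a geometric sum & One second derivative, nonnegative by $1+x\leq e^x$\\[4pt]
Model size & Comparison with a population index set, a sum of squares, and a vector mean value inequality & The scalar mean value theorem along a vector of signs\\
\hline
\end{tabular}}
\end{center}
\end{table}

The main saving is in the first row. The representation and the comparison lemma both disappear, and the moment generating function of the U-statistic never appears. The other savings are smaller. Our proof is still an exponential moment argument, and like Hoeffding's it uses $[n/m]$ disjoint blocks, so it does not recover the refinement to $n/m$ of \citet{Wang2017}.

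\appendix

\section{Proof of Theorem~\ref{thm:surescreening}}
\label{pf:surescreening}
We first prove the tail bound of \citet{Hoeffding1963}.

\begin{lemma}
\label{lem:tail}
Let $V$ be a U-statistic of order $m$ in $Z_1,\ldots,Z_n$ whose symmetric kernel $g$ satisfies $\E(g)=0$, $\vert g\vert\leq b$ and $\E(g^2)\leq\Sigma^2$. For $t>0$,
\[
\pr(V\geq t)\leq e^{-k\lambda t/2},\qquad\text{where }\lambda=\frac{t}{\Sigma^2+bt/3}.
\]
\end{lemma}

\noindent\emph{Proof.}
Let $W_1,\ldots,W_k$ be the values of $g$ on $k$ disjoint blocks of $m$ units, and let $S$ be their sum. The function $\phi(x)=e^x-1-x$ is nonnegative and satisfies
\begin{equation}
\label{eq:scalar}
(3-x)\phi(x)\leq3x^2/2\qquad\text{for all real }x,
\end{equation}
because the right side minus the left has value and slope zero at the origin, and second derivative $1-(1-x)e^x\geq0$. Put $x=\lambda W_r$, so that $3-x\geq3-\lambda b=3\lambda\Sigma^2/t$. Taking expectations gives $(3\lambda\Sigma^2/t)\,\E\{\phi(\lambda W_r)\}\leq3\lambda^2\Sigma^2/2$, and hence
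\begin{equation}
\label{eq:one}
\E(e^{\lambda W_r})=1+\E\{\phi(\lambda W_r)\}\leq1+\lambda t/2\leq e^{\lambda t/2}.
\end{equation}

Let $I$ be the indicator of $\{V\geq t\}$. Reordering the units changes neither $I$ nor the distribution of the sample, so $\E\{I\,g(Z_{i_1},\ldots,Z_{i_m})\}$ is the same for every set of $m$ distinct indices. Thus $\E(IS)=k\,\E(IV)$, and
\begin{equation}
\label{eq:chain}
\E(I)\leq\E[I\{1+\lambda k(V-t)\}]=\E[I\{1+\lambda(S-kt)\}]\leq\E\{e^{\lambda(S-kt)}\}\leq e^{-k\lambda t/2}.
\end{equation}
The last step uses (\ref{eq:one}) and the independence of the $W_r$.\hfill$\square$

\medskip
Now let $j\in\M$ and $V_j=\sign\{u_j(\bzero)\}\{u_j(\bzero)-U_j(\bzero)\}$. Lemma~\ref{lem:tail} applies to $V_j$ by Assumptions~\ref{ass:ustat} and \ref{ass:bernstein}. If $j\notin\Mhat$, then Assumption~\ref{ass:signal} gives $V_j\geq\vert u_j(\bzero)\vert-\vert U_j(\bzero)\vert>2\gamma_n-\gamma_n$. Therefore
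\[
\pr(\M\not\subseteq\Mhat)\leq\sum_{j\in\M}\pr(V_j\geq\gamma_n)\leq s_n\exp\left\{-\frac{k\gamma_n^2}{2\Sigma^2+2b\gamma_n/3}\right\},
\]
which is (\ref{eq:sure}) because $\gamma_n=c_1k^{-\kappa}/2$.\hfill$\square$

\medskip
\noindent\emph{Remark.} Suppose that the units are independent but not identically distributed, and that each kernel term, centered at its own mean, obeys the bounds $b$ and $\Sigma^2$. Averaged over all choices of $k$ disjoint blocks, the number $\E(IS)$ equals $k\,\E(IV)$. Some fixed choice therefore has $\E(IS)\geq k\,\E(IV)$. This is all that (\ref{eq:chain}) requires, so the lemma and both theorems remain valid.

\section{Proof of Theorem~\ref{thm:size}}
\label{pf:size}
Apply Lemma~\ref{lem:tail} with $t=\gamma_n/2$ to the $2p_n$ statistics $\pm\{U_j(\bzero)-u_j(\bzero)\}$. With at least the probability stated in the theorem, all of them are below $\gamma_n/2$. Fix such an outcome, so that $\vert u_j(\bzero)\vert\geq\gamma_n/2$ for $j\in\Mhat$. Let $\bv$ have entries $\sign\{u_j(\bzero)\}$ for $j\in\Mhat$ and zero elsewhere. The mean value theorem for the real function $\tau\mapsto\bv^T\bu(\tau\bbeta_0)$, which vanishes at $\tau=1$, gives a $\tau\in(0,1)$ with
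\[
\vert\Mhat\vert\gamma_n/2\leq\bv^T\bu(\bzero)=\bv^T\bi(\tau\bbeta_0)\bbeta_0\leq\vert\Mhat\vert^{1/2}\sigma_{\max}^*c_2.
\]
Hence $\vert\Mhat\vert\leq4c_2^2\sigma_{\max}^{*2}/\gamma_n^2$, which is the claimed bound.\hfill$\square$

\section{Proof of Proposition~\ref{prop:bounded}}
\label{pf:bounded}
(a) Take $p_n=s_n=1$ and let the $Z_i$ be Bernoulli with mean $3/n$. Put $\theta=\pr(Z_1\ne Z_2)$, $\beta_0=72/k$ and
\[
h(\beta;z,z')=\beta_0-\beta+\theta-\vert z-z'\vert.
\]
Then $u(\beta)=\beta_0-\beta$ and $U(0)=\beta_0+\theta-T$, where $T=N(n-N)/\binom{n}{2}$ and $N=\sum_iZ_i$. Both $T$ and its mean $\theta$ lie in $[0,b]$ for $b=n/\{2(n-1)\}$. The modified assumptions therefore hold with this $b$, with $\Sigma^2=\theta$, and with $c_1=72k^{\kappa-1}$, which makes $\gamma_n=36/k$.

As $n\to\infty$ we have $k\theta\to3$. On $\{N=40\}$ we also have $kT\to40$, so $kU(0)\to35$, and for large $n$ the covariate is lost on this event. By the Poisson limit,
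\[
\pr(N=40)\to e^{-3}3^{40}/40!>7\times10^{-31}.
\]
The asserted bound on the probability of losing it is
\[
2\exp\{-36^2/(2k\theta+24b)\}\to2e^{-72}<2\times10^{-31}.
\]
Any sufficiently large $n$, with the constants chosen above for that $n$, thus violates the finite-sample bound.

(b) Fix $j$, let $g=h_j(\bzero;\cdot)-u_j(\bzero)$, and let $P$ be the distribution of one unit. If a probability measure $Q$ has a bounded density with respect to $P$, integrating the assumed bound against $Q^n$ gives $\vert\int g\,dQ^m\vert\leq b$. Take sets $B_1,\ldots,B_m$ of positive probability and let $Q_i=P(\cdot\mid B_i)$. Inclusion--exclusion and the symmetry of $g$ give
\[
m!\int g\,dQ_1\cdots dQ_m=\sum_{\emptyset\ne J\subseteq\{1,\ldots,m\}}(-1)^{m-\vert J\vert}\int g\,d\Big(\sum_{i\in J}Q_i\Big)^m.
\]
This is the Mazur--Orlicz polarization formula, used for U-statistics by \citet{delaPena1995}. Taking $Q=\vert J\vert^{-1}\sum_{i\in J}Q_i$ shows that the term indexed by $J$ is at most $\vert J\vert^mb$ in absolute value. Hence $\vert\int_Bg\,dP^m\vert\leq C_mb\,P^m(B)$ for every measurable rectangle $B$. This extends to finite disjoint unions of rectangles by addition, and to all measurable $B$ by the monotone class theorem. Therefore $\vert g\vert\leq C_mb$ almost surely.\hfill$\square$

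\end{document}
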